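# ON STRONG CONVERGENCE OF CYCLIC, GREEDY AND RANDOM PROJECTIONS ONTO INTERSECTING ELLIPSOIDS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Successive projections onto finitely many ellipsoids with a common point in a real Hilbert space converge in norm if the order is cyclic, almost cyclic or greedy, and almost surely if it is uniformly random. The ellipsoids may be unbounded, degenerate and tangent. They may also be replaced by sets given by finitely many continuous convex polynomial inequalities. For least squares on the intersection of two concentric ellipsoids, we show that an unregularized method, which projects onto one ellipsoid at a time, converges strongly whenever a solution exists. With an unrestricted order, norm convergence can fail for two concentric ellipsoids and a hyperplane.

**Keywords:** Quadratic functional, ellipsoid, successive projections, strong convergence, illposed problem.

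## 1. INTRODUCTION

Let $A,B,C$ be bounded linear operators from a real Hilbert space $H$ into real Hilbert spaces, let $r_1,r_2>0$, and put
$$U_1=\{u:\|Bu\|\le r_1\},\qquad U_2=\{u:\|Cu\|\le r_2\}.$$
We start from the problem
$$J(u)=\|Au-f\|^2\to\inf,\qquad u\in U=U_1\cap U_2,\tag{1}$$
with optimal value $J_*$ and solution set $U_*$.

Jaćimović and Krnić [9] gave closed range conditions for the solvability and Tikhonov wellposedness of (1). They showed that in general a minimizing sequence can stay away from $U_*$. They also observed that $A,B,C$ can be interchanged in their existence theorem. This suggests treating the objective as a third ellipsoid:
$$U_0=\{u:\|Au-f\|^2\le J_*\},\qquad U_*=U_0\cap U_1\cap U_2 .$$
We ask: *if (1) is solvable, do successive projections onto these three ellipsoids converge in norm, even when (1) is illposed?*

For example, a linear control system may have to reach an attainable target under quadratic bounds on the control and on the state. Then $J_*=0$, and the procedure corrects the three requirements one at a time.

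For subspaces, norm convergence is known for the cyclic order [7], for almost cyclic orders [16] and for almost every order [14]. It can fail for three subspaces taken in an arbitrary order [12], [13], and for two general convex sets taken alternately [8]. The positive results for convex sets known to us need either a regularity property, such as an interior point, uniform convexity or bounded regularity [1], [6], or symmetry about a common point [5]. For greedy orders, symmetry was weakened to quasi-symmetry in [2]. Convex polynomial sets in $\mathbb R^n$ were studied in [3].

Tangent ellipsoids need not have any of these properties. If $Q$ is positive, compact and injective on $\ell_2$, the subsets $\{\tau=1\}$ and $\{\tau^2+\langle Qx,x\rangle\le1\}$ of $\mathbb R\times\ell_2$ already lack them all.

We show that the answer is positive for almost cyclic, greedy and random orders, and for any finite number of ellipsoids with arbitrary centres and a common point (Theorem 2). This extends the theorems of Halperin and Sakai, since a closed subspace is an ellipsoid of radius zero. For the cyclic order, the existence of a cycle can replace the common point (Theorem 3). Theorem 4 gives a version for (1) that does not use $J_*$. Theorem 5 shows that the answer is negative for an unrestricted order. All data are assumed exact, and no rate of convergence is claimed.

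The proofs rest on a dimension-free inequality, of a type used for subspaces in [11], [16]. Comparing earlier steps with a well-chosen later iterate is an idea of Bruck [4] and Jones [10]. Their arguments use symmetry. Here its role is taken by the nonnegativity of Lagrange multipliers and a colouring argument.

## 2. AUXILIARY RESULTS

A *convex polynomial of degree at most $d$* is a continuous function whose restriction to each line is a convex polynomial of degree at most $d$. We always take $d\ge2$. Intervals of indices consist of integers. For a sequence $(\omega_n)$ we write $\omega(p,q)=\sum_{p<n\le q}\omega_n$.

**Lemma 1.** *Let $D$ be a pseudometric on $\{0,\dots,N\}$, and let $1,\dots,N$ be coloured with at most $T$ colours. Suppose that*
$$D(n_0,n_l)^2\le8\sum_{a=1}^lD(n_{a-1},n_a)^2\tag{2}$$
*whenever $n_0<\dots<n_l$ and $n_1,\dots,n_l$ have the same colour. Then*
$$D(0,N)^2\le54\,T^{144}\sum_{n=1}^ND(n-1,n)^2 .$$

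**Proof:** Put $S(p,q)=\sum_{p<n\le q}D(n-1,n)^2$. For real $t\ge0$, let $E(t)$ be the least nonnegative constant such that $D(p,q)^2\le E(t)S(p,q)$ whenever at most $t$ colours occur strictly between $p$ and $q$. Then $E(t)\le N$, and $E(t)\le1$ for $t<1$.

Let $t\ge1$, and take such a pair $p<q$ whose interior has a nonempty set of colours $\Gamma$. Cut $(p,q]$ into blocks from left to right. A block is closed at the first point before $q$ at which it contains more than $\frac{35}{36}|\Gamma|$ colours, and what remains is the last block. The interior of every block has at most $\frac{35}{36}t$ colours. Every block except the last misses fewer than $|\Gamma|/36$ colours of $\Gamma$.

For $c\in\Gamma$, the interior points of colour $c$ cut $(p,q]$ into intervals $(a,b]$, which we call $c$-gaps. We apply (2) up to the last of these points, and then the triangle and Cauchy inequalities. This gives
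$$D(p,q)^2\le9\sum_{c\text{-gaps}}D(a,b)^2.\tag{3}$$
Every gap satisfies $D(a,b)^2\le E(t)S(a,b)$. A gap that meets at most three blocks satisfies $D(a,b)^2\le3E(\frac{35}{36}t)S(a,b)$.

Fix $n\in(p,q]$. The $c$-gap containing $n$ can meet more than three blocks only if $c$ is missing from a block which is adjacent to the block of $n$ and is not the last one. This happens for at most $|\Gamma|/18$ colours. Averaging (3) over $c$, we therefore obtain
$$E(t)\le27E(\tfrac{35}{36}t)+\tfrac12E(t),$$
since pairs with empty interior satisfy this bound trivially. Hence $E(t)\le54E(\frac{35}{36}t)$. By iteration, $E(T)\le54^{1+36\ln T}\le54\,T^{144}$. ♦

**Lemma 2.** *Let $\rho$ be a pseudometric on $\{0,\dots,N\}$, let $\omega_n>0$, and let $\lambda_j(n),y_j(n)\ge0$ for $1\le j\le m$, $1\le n\le N$. Put*
$$K(p,q)=\sum_{p<n\le q}\sum_{j=1}^m\lambda_j(n)y_j(q).$$
*If*

*(i) $\rho(n-1,n)^2\le\omega_n$ for all $n$,*

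*(ii) $K(p,q)-\omega(p,q)\le\rho(p,q)^2\le3K(p,q)+\omega(p,q)$ for all $p<q$,*

*then $\rho(0,N)^2\le(2m)^{c_0m}\,\omega(0,N)$, where $c_0$ is an absolute constant.*

**Proof:** Let $E=\max_{p<q}\rho(p,q)^2/\omega(p,q)$. We may assume that $E\ge1$ and, after passing to a subinterval, that the maximum is attained at $(0,N)$. By (ii), $K(p,q)\le2E\omega(p,q)$.

Put $\sigma_j(n)=\max_{n\le s\le N}y_j(s)$, which is nonincreasing in $n$. Cut $\{n:\sigma_j(n)>0\}$ into maximal intervals $(p,q]$ on which $\lfloor\log_2\sigma_j\rfloor$ is constant. At the right end of such an interval, either $q=N$ or $\sigma_j(q+1)<\sigma_j(q)$. Thus $\sigma_j(q)=y_j(q)$, and $\sigma_j\le2y_j(q)$ on $(p,q]$. Summing over these intervals gives
$$\sum_{n=1}^N\lambda_j(n)\sigma_j(n)\le4E\,\omega(0,N).$$
Let $L=\lceil\log_2(4mE)\rceil$ and
$$\nu_n=\omega_n+2^{-L}\sum_j\lambda_j(n)\sigma_j(n).$$
Then $\nu(0,N)\le2\omega(0,N)$.

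Colour $n$ by the vector whose $j$-th entry is the largest $e\in\{0,\dots,L\}$ with $y_j(n)\le2^{-e}\sigma_j(n)$. There are at most $(L+1)^m$ colours. If $n\le s$ have the same colour, with $j$-th entry $e$, then
$$y_j(s)\le2^{-e}\sigma_j(n)\le2y_j(n)+2^{-L}\sigma_j(n).$$
For $n_0<\dots<n_l$ as in Lemma 1, we use this with $n=n_a$ and $s=n_l$. Since $\sigma_j$ is nonincreasing, we get
$$K(n_0,n_l)\le2\sum_aK(n_{a-1},n_a)+\nu(n_0,n_l)-\omega(n_0,n_l).$$
The two inequalities in (ii) now yield
$$\rho(n_0,n_l)^2\le6\sum_a\rho(n_{a-1},n_a)^2+7\nu(n_0,n_l).$$
So the pseudometric given by $D(p,q)^2=\rho(p,q)^2+\nu(p,q)$ for $p\le q$ satisfies (2). By (i), $\sum_nD(n-1,n)^2\le3\omega(0,N)$, and Lemma 1 gives
$$E\le162(L+1)^{144m}.$$
The number $x=\log_2(16mE)$ is at least $L+1$, so $x\le\log_2(2592m)+144m\log_2x$. This forces $x\le c_0m\log_2(2m)$ with an absolute constant $c_0$. ♦

The next lemma is the only place where polynomials are used.

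**Lemma 3.** *Let $g_1,\dots,g_m$ be convex polynomials of degree at most $d$ on a Hilbert space. Let $b_{j,1}\ge\dots\ge b_{j,N}$, and put*
$$W_n=\{x:g_j(x)\le b_{j,n},\ j=1,\dots,m\}.$$
*Let $\xi_n\in W_n$ and $\zeta\in W_N$, and let $h_n$ be continuous affine functions with $h_n\ge0$ on $W_n$. If a pseudometric $\rho$ on $\{0,\dots,N\}$ and numbers $\omega_n$ satisfy*

*(i) $h_n(\zeta)\le\omega_n$ and $\rho(n-1,n)^2\le\omega_n$,*

*(ii) $|\rho(n-1,s)^2-\rho(n,s)^2-h_n(\xi_s)|\le\omega_n$ for $1\le n\le s\le N$,*

*then $\rho(0,N)^2\le M_0\,\omega(0,N)$. Here $M_0=7\kappa(2m)^{c_0m}$, and $\kappa\ge1$ depends only on $d$.*

**Proof:** We may assume that $\zeta=0$ and $\omega_n>0$.

Write a convex polynomial $G$ of one variable, of degree at most $d$, as $G(t)=G(0)+tG'(0)+t^2S(t)$. By convexity, $S(1)=\max_{[0,1]}|t^2S(t)|$. All norms on the polynomials of degree at most $d-2$ are equivalent, so there is $\kappa=\kappa(d)\ge1$ such that
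$$G(t)\le G(0)+tG'(0)+\kappa t^2\big(G(1)-G(0)-G'(0)\big),\qquad|t|\le1 .$$
Take $G(t)=g_j(t\xi_s)$ and set
$$y_j(s)=b_{j,s}-G(0)-G'(0)\ \ge\ G(1)-G(0)-G'(0)\ \ge0 .$$
For $n\le s$ and $|t|\le1$ we obtain
$$g_j(t\xi_s)-b_{j,n}\le(1-t)\big(g_j(0)-b_{j,s}\big)-(t-\kappa t^2)y_j(s)\le-(t-\kappa t^2)y_j(s).\tag{4}$$

Let $Y$ be the convex hull of $\pm\xi_1,\dots,\pm\xi_N$, and fix $n$. At each point of the compact set $Y$, at least one of the convex functions $h_n+\omega_n$ and $g_j-b_{j,n}$ is positive. By the minimax theorem, some convex combination of them is positive on all of $Y$. Evaluation at $0$ shows that the coefficient of $h_n+\omega_n$ is not zero. Hence there are $\lambda_j(n)\ge0$ with
$$h_n+\omega_n+2\sum_j\lambda_j(n)(g_j-b_{j,n})\ge0\quad\text{on }Y .$$
Evaluate this at $t\xi_s$ with $s\ge n$, and put $k(n,s)=\sum_j\lambda_j(n)y_j(s)$. By (4) and $0\le h_n(0)\le\omega_n$,
$$t\,h_n(\xi_s)+3\omega_n\ge2(t-\kappa t^2)k(n,s).$$
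The choices $t=\pm1/(2\kappa)$, together with (ii), give
$$k(n,s)-7\kappa\omega_n\le\rho(n-1,s)^2-\rho(n,s)^2\le3k(n,s)+7\kappa\omega_n .$$
Take $s=q$ and sum over $n\in(p,q]$. Lemma 2 then applies with $7\kappa\omega_n$ in place of $\omega_n$. ♦

Lemma 3 needs nested sets, while our iterations need not decrease any residual monotonically. We shall therefore apply it along records. Given numbers $c_p,\dots,c_q$, call $t$ a *record* if $c_t=\min_{p\le n\le t}c_n$. Let $p=t_0<\dots<t_L$ be all the records, and put $t_{L+1}=q$. Then, for $1\le j\le L+1$,
$$c_{t_s}\le c_{n-1}\quad\text{whenever }t_{j-1}<n\le t_j\text{ and }j-1\le s\le L.\tag{5}$$
Indeed, $c_{t_{j-1}}$ is the least of $c_p,\dots,c_{n-1}$, and the record values do not increase.

## 3. CONVERGENCE OF SUCCESSIVE PROJECTIONS

We say that $\varphi:H\to\mathbb R\cup\{+\infty\}$ is *of polynomial type* if there are convex polynomials $g_0,\dots,g_l$ such that $\varphi=g_0$ on the nonempty set $\{g_1\le0,\dots,g_l\le0\}$, and $\varphi=+\infty$ elsewhere.

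Let $\varphi_1,\dots,\varphi_k$ be of polynomial type, described altogether by $m$ polynomials of degree at most $d$. Their proximal maps are
$$P_iu=\operatorname*{argmin}_x\big(2\varphi_i(x)+\|x-u\|^2\big).$$
The optimality condition for $P_iu$ reads
$$\langle P_iu-u,x-u\rangle\ge\|P_iu-u\|^2+\varphi_i(P_iu)-\varphi_i(x),\qquad x\in H.\tag{6}$$
When all $\varphi_i\ge0$, we define the residuals
$$R_i(u)=\min_x\big(2\varphi_i(x)+\|x-u\|^2\big)^{1/2},\qquad R(u)=\max_iR_i(u).$$
Each $R_i$ is an infimum of 1-Lipschitz functions, and so is 1-Lipschitz.

The main case is $\varphi_i=0$ on an ellipsoid $\{\|B_iu-b_i\|\le r_i\}$, with $B_i$ bounded and $r_i\ge0$, and $\varphi_i=+\infty$ outside it. Then $P_i$ is the metric projection onto the ellipsoid, and $R_i$ is the distance to it.

**Theorem 1.** *If*

*(i) $\varphi_1,\dots,\varphi_k$ are nonnegative, of polynomial type, and vanish at a common point $z$,*

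*(ii) $u_n=u_{n-1}+\sum_i\alpha_{n,i}(P_iu_{n-1}-u_{n-1})$, where $\alpha_{n,i}\ge0$ and $\sum_i\alpha_{n,i}\le2$,*

*then $\|u_n-z\|$ is nonincreasing, and for all $p<q$*
$$\|u_q-u_p\|^2\le M\Big(\|u_p-z\|^2-\|u_q-z\|^2+\sum_{n=p}^{q-1}R(u_n)^2\Big).\tag{7}$$
*The constant $M=20(M_0+1)$ depends only on $m$ and $d$.*

**Proof:** Write $c_n=R(u_n)$, $v_{n,i}=P_iu_{n-1}-u_{n-1}$ and $w_n=u_n-u_{n-1}$. Then
$$\|w_n\|^2\le2\sum_i\alpha_{n,i}\|v_{n,i}\|^2\le4c_{n-1}^2 .$$
Together with (6) for $x=z$, this gives
$$\Delta_n:=\|u_{n-1}-z\|^2-\|u_n-z\|^2=2\langle w_n,z-u_{n-1}\rangle-\|w_n\|^2\ge0 .$$

On $H^k$ consider the affine functions
$$a_n(x_1,\dots,x_k)=2\sum_i\alpha_{n,i}\langle v_{n,i},x_i-u_{n-1}\rangle+2c_{n-1}^2$$
and the sets
$$V_t=\{x\in H^k:2\varphi_i(x_i)\le c_t^2,\ i=1,\dots,k\}.$$
Each $V_t$ contains $\zeta=(z,\dots,z)$ and $\pi_t=(P_1u_t,\dots,P_ku_t)$. Also $a_n(\zeta)\le\Delta_n+6c_{n-1}^2$.

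Let $t$ be any index, earlier or later than $n$, with $c_t\le c_{n-1}$. By (6), $a_n\ge0$ on $V_t$. Moreover,
$$a_n(\pi_t)-\big(\|u_{n-1}-u_t\|^2-\|u_n-u_t\|^2\big)=2\sum_i\alpha_{n,i}\langle v_{n,i},P_iu_t-u_t\rangle+\|w_n\|^2+2c_{n-1}^2,$$
and therefore
$$\big|\,\|u_{n-1}-u_t\|^2-\|u_n-u_t\|^2-a_n(\pi_t)\big|\le10c_{n-1}^2.\tag{8}$$

Let $t_0,\dots,t_L$ be the records of $c_p,\dots,c_q$, put $t_{L+1}=q$, and let $I_j=(t_{j-1},t_j]$. By (5), we may use (8) for $n\in I_j$ and $t=t_{j-1}$. Since $a_n(\pi_t)\ge0$, summation gives
$$\|u_{t_j}-u_{t_{j-1}}\|^2\le10\sum_{n\in I_j}c_{n-1}^2,\qquad1\le j\le L+1.\tag{9}$$

Let $\rho(j,s)=\|u_{t_j}-u_{t_s}\|$, and for $1\le j\le L$ put
$$W_j=V_{t_j},\qquad\xi_j=\pi_{t_j},\qquad h_j=\sum_{n\in I_j}a_n,\qquad\omega_j=\sum_{n\in I_j}(\Delta_n+10c_{n-1}^2).$$
The sets $W_j$ are given by $m$ fixed convex polynomials with nonincreasing right-hand sides. By (5), $h_j\ge0$ on $W_j$. Condition (i) of Lemma 3 follows from (9) and the bound on $a_n(\zeta)$. Condition (ii) follows by summing (8) with $t=t_s$, $s\ge j$.

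Thus $\|u_{t_L}-u_p\|^2\le M_0\sum_j\omega_j$. Combining this with (9) for $j=L+1$, we obtain (7). ♦

**Theorem 2.** *Let $\varphi_1,\dots,\varphi_k$ satisfy condition (i) of Theorem 1, let $0<\varepsilon\le1$, and let*
$$u_n=u_{n-1}+\alpha_n(P_{i(n)}u_{n-1}-u_{n-1}),$$
*where $u_0\in H$ and $\alpha_n\in[\varepsilon,2-\varepsilon]$ are given. Suppose that the order is of one of the following kinds:*

*(i) almost cyclic: for some $l$, any $l$ consecutive terms of $(i(n))$ include all the indices;*

*(ii) greedy: $R_{i(n)}(u_{n-1})\ge\varepsilon R(u_{n-1})$ for all $n$;*

*(iii) random: given the past, each index is chosen with probability at least $\varepsilon$.*

*Then $(u_n)$ converges in norm to a common zero of $\varphi_1,\dots,\varphi_k$, almost surely in case (iii). In particular, this holds for projections onto finitely many ellipsoids with a common point.*

**Proof:** Put $\delta_n=R_{i(n)}(u_{n-1})$. By (6),
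$$\Delta_n\ge\alpha_n(2-\alpha_n)\|P_{i(n)}u_{n-1}-u_{n-1}\|^2+2\alpha_n\varphi_{i(n)}(P_{i(n)}u_{n-1})\ge\varepsilon^2\delta_n^2 .$$
Hence $\sum_n\delta_n^2\le\varepsilon^{-2}\|u_0-z\|^2$. We claim that $\sum_nR(u_n)^2<\infty$.

In case (i), the $R_i$ are 1-Lipschitz and $\|u_n-u_{n-1}\|\le2\delta_n$, so $R(u_n)\le2(\delta_{n+1}+\dots+\delta_{n+l})$. Case (ii) is immediate. In case (iii), the conditional expectation of $\delta_n^2$ is at least $\varepsilon R(u_{n-1})^2$, so the series has finite expectation.

By (7), $(u_n)$ is a Cauchy sequence. The function $R$ vanishes at its limit, which is therefore a common zero of the $\varphi_i$. ♦

For the cyclic order, a common point is not necessary.

**Theorem 3.** *If $\varphi_1,\dots,\varphi_k$ are of polynomial type and $\Pi=P_k\cdots P_1$ has a fixed point, then for every $u\in H$ the sequence $(\Pi^nu)$ converges in norm to a fixed point of $\Pi$.*

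**Proof:** Let $\Pi z_0=z_0$ and $z_i=P_iz_{i-1}$, so that $z_k=z_0$. The functions
$$\psi_i(x)=\varphi_i(z_i+x)-\varphi_i(z_i)-\langle z_{i-1}-z_i,x\rangle$$
are of polynomial type and vanish at $0$. They are nonnegative by (6). Completing the square shows that the proximal map of $\psi_i$ is $x\mapsto P_i(z_{i-1}+x)-z_i$. The composition of these maps is $x\mapsto\Pi(z_0+x)-z_0$. It remains to apply Theorem 2(i) to $\psi_1,\dots,\psi_k$. ♦

## 4. MINIMIZATION ON THE INTERSECTION OF TWO ELLIPSOIDS

From now on, $P_0,P_1,P_2$ are the projections onto $U_0,U_1,U_2$. If $U_*\ne\varnothing$, Theorem 2 shows that $(P_2P_1P_0)^nu$ converges strongly to a solution of (1). To use $P_0$, however, one must know $J_*$. We now replace $P_0$ by a diminishing gradient step, as in the finite-dimensional methods of [15].

**Theorem 4.** *If*

*(i) problem (1) has a solution,*

*(ii) $\gamma_n>0$ is nonincreasing, $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$,*

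*then for every $u_0\in H$ the sequence*
$$u_n=P_2P_1\big(u_{n-1}-\gamma_nJ'(u_{n-1})\big)$$
*converges in norm to a solution of (1).*

**Proof:** Fix $z\in U_*$. The letter $c$ denotes constants independent of the indices. Put $y_n=u_{n-1}-\gamma_nJ'(u_{n-1})$ and $\beta_n^2=\|P_1y_n-y_n\|^2+\|u_n-P_1y_n\|^2$. Then $\operatorname{dist}(y_n,U_i)\le2\beta_n$ for $i=1,2$. For $x\in U$,
$$\|u_n-x\|^2+\beta_n^2\le\|y_n-x\|^2\le\|u_{n-1}-x\|^2-2\gamma_n\big(J(u_{n-1})-J(x)\big)+\gamma_n^2\|J'(u_{n-1})\|^2.\tag{10}$$

(a) *Boundedness.* Both $U_1$ and $U_2$ contain a ball of some radius $r>0$ about $0$. Hence $-J'(z)$ is a sum of normals to $U_1$ and $U_2$ at $z$, and
$$J_*-J(u)\le c\max_{i=1,2}\operatorname{dist}(u,U_i),\qquad u\in H .$$
At $u=u_{n-1}$ the right-hand side is at most $c(\gamma_n\|J'(u_{n-1})\|+2\beta_n)$. Insert this into (10) with $x=z$, and absorb the term with $\beta_n$ by Young's inequality. We get
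$$\|u_n-z\|^2\le\|u_{n-1}-z\|^2+c\gamma_n^2\big(1+\|u_{n-1}-z\|^2\big),$$
so $(u_n)$ is bounded.

(b) *Approach to $U$.* By convexity, $(1+2\beta_n/r)^{-1}y_n\in U$. Thus $\operatorname{dist}(y_n,U)\le c\beta_n$. The first inequality in (10) then gives, for some $\theta\in(0,1)$,
$$\operatorname{dist}(u_n,U)\le\theta\operatorname{dist}(y_n,U)\le\theta\operatorname{dist}(u_{n-1},U)+c\gamma_n .$$
Define $\mu_n=\theta\mu_{n-1}+c\gamma_n$, with $\mu_0$ so large that $\mu_0\ge\operatorname{dist}(u_0,U)$ and $\mu_0\ge\mu_1$. Then $(\mu_n)$ is nonincreasing and square summable. The projection $\bar u_n$ of $u_n$ onto $U$ satisfies $\|u_n-\bar u_n\|\le\mu_n$.

By (10), with the summable sequence $\varepsilon_n=c(\gamma_n^2+\gamma_n\mu_{n-1})$,
$$a_n(x):=\|u_{n-1}-x\|^2-\|u_n-x\|^2+\varepsilon_n\ge2\gamma_n\big(J(\bar u_{n-1})-J(x)\big),\qquad x\in U.\tag{11}$$
The functions $a_n$ are affine. The series $\sum a_n(z)$ has nonnegative terms and converges by telescoping. In particular, $\liminf J(\bar u_n)=J_*$.

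(c) *Strong convergence.* Fix $p<q$. Let $t_0,\dots,t_L$ be the records of $J(\bar u_p),\dots,J(\bar u_q)$, and put $t_{L+1}=q$. Let
$$I_j=(t_{j-1},t_j],\qquad h_j=\sum_{n\in I_j}a_n,\qquad\tau_j=\sum_{n\in I_j}(\varepsilon_n+\mu_{n-1}^2).$$
By (5) and (11), $h_j(\bar u_{t_{j-1}})\ge0$. For nonempty $I_j$ this gives $\|u_{t_j}-\bar u_{t_{j-1}}\|^2\le\tau_j$. Therefore
$$\|u_{t_j}-u_{t_{j-1}}\|^2\le4\tau_j,\qquad1\le j\le L+1 .$$

We apply Lemma 3 with $m=3$, $d=2$, $\zeta=z$, $\xi_j=\bar u_{t_j}$ and
$$W_j=\{x\in U:J(x)\le J(\xi_j)\},\qquad\rho(j,s)=\|u_{t_j}-u_{t_s}\|,\qquad\omega_j=h_j(z)+5\tau_j .$$
By (5) and (11), $h_j\ge0$ on $W_j$. Condition (i) has just been verified. For $s\ge j$, the left-hand side of condition (ii) is at most $\tau_j+2\rho(j-1,j)\mu_{t_s}\le5\tau_j$. Adding the last interval $I_{L+1}$, we obtain
$$\|u_q-u_p\|^2\le c\sum_{p<n\le q}\big(a_n(z)+\varepsilon_n+\mu_{n-1}^2\big).$$
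So $(u_n)$ converges in norm, and by (b) its limit belongs to $U_*$. ♦

The last theorem shows that the order in Theorem 2 cannot be left unrestricted, even for problem (1) with $A$ of rank one. The idea of steering the iterates along consecutive quarter circles comes from [8], [12], [13]. In [12], [13] three subspaces do the steering. Here we have only a hyperplane and two concentric ellipsoids of positive radius.

**Theorem 5.** *There is a solvable problem (1) in a separable Hilbert space, with $A$ of rank one, $r_1=r_2=1$ and $J_*=0$, for which some sequence of successive projections onto $U_0,U_1,U_2$ does not converge in norm. Every second projection is onto the hyperplane $U_0$, and both $U_1$ and $U_2$ are used infinitely often.*

**Proof:** (a) *The path.* Let $Z$ have an orthonormal basis $e_1,e_2,\dots,e_1',e_2',\dots$. Cut the positive integers into consecutive blocks $I_1,I_2,\dots$ with $|I_b|=2^{b+3}$. If $j$ is the $(l+1)$-th element of $I_b$, put $\theta_j=\pi/(2|I_b|)$ and
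$$v_j=\cos(l\theta_j)e_b+\sin(l\theta_j)e_{b+1},\qquad w_j=-\sin(l\theta_j)e_b+\cos(l\theta_j)e_{b+1}.$$
Then $v_j\to0$ weakly, and
$$v_{j+1}=\cos\theta_j\,v_j+\sin\theta_j\,w_j,\qquad\sum_j(1-\cos\theta_j)\le\frac{\pi^2}{64}<\frac16 .$$
If $\langle v_s,w_j\rangle\ne0$, then $s\ne j$, and $s,j$ lie in equal or adjacent blocks.

We order the positive integers in two ways:

- The order $\prec_1$ lists the blocks as $I_1,I_3,I_2,I_5,I_4,\dots$, each block in increasing order.
- The order $\prec_2$ lists them as $I_2,I_1,I_4,I_3,\dots$, each block in decreasing order.

In both orders every integer has finitely many predecessors. Distinct integers from equal or adjacent blocks are ordered oppositely by $\prec_1$ and $\prec_2$.

(b) *The ellipsoids.* Put $\eta_s=2^{-s-4}$, $v_s'=v_s+\eta_se_s'$, and
$$a_{1,j}=\sum_{s\prec_1j}\eta_s^{-1}\langle v_s,w_j\rangle e_s',\qquad a_{2,j}=w_j-a_{1,j}.$$
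For $i=1,2$, the product $\langle v_s',a_{i,j}\rangle$ equals $\langle v_s,w_j\rangle$ if $s\prec_ij$, and is zero otherwise.

By induction along $\prec_i$, choose $p_{i,j}>0$ such that
$$p_{i,j}\|a_{i,j}\|^2\le2^{-j-1},\qquad p_{i,j}\le2^{-j-2}\eta_s^4\,p_{i,s}\quad\text{for all }s\prec_ij .$$
Define positive operators $Q_i$ on $Z$ by
$$q_i(x)=\langle Q_ix,x\rangle=\sum_jp_{i,j}\langle x,a_{i,j}\rangle^2 .$$
Then $\|Q_i\|\le\frac12$ and
$$q_i(v_s'/\eta_s)\le\tfrac14\eta_s^2\,p_{i,s}.\tag{12}$$
On $H=\mathbb R\times Z$ take
$$A(\tau,x)=\tau,\qquad f=1,\qquad B(\tau,x)=(\tau,Q_1^{1/2}x),\qquad C(\tau,x)=(\tau,Q_2^{1/2}x).$$
The point $(1,0)$ solves (1), and $U_0=\{\tau=1\}$.

Let $\|x\|\le1$ and $q_i(x)>0$. By the Lagrange rule, $P_0P_i(1,x)=(1,x^+)$, where
$$x^+=(I+\lambda Q_i)^{-1}x,\qquad(1+\lambda)^{-2}+q_i(x^+)=1,\qquad\lambda>0 .$$
Since $q_i(x^+)\le\frac12$, we have $\frac12q_i(x^+)\le\lambda\le1$. Consequently $q_i(x^+)\ge\frac14q_i(x)$. From $x-x^+=\lambda Q_ix^+$ we also get
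$$\|x^+-y\|^2\le\|x-y\|^2-\lambda\big(q_i(x^+)-q_i(y)\big),\qquad y\in Z.\tag{13}$$

(c) *The order.* Let $x_0=v_1$. Stage $s$ begins at $(1,x_{s-1})$. As long as the current point $(1,x)$ satisfies $q_i(x)>\eta_s^2p_{i,s}$ for some $i$, we apply $P_i$ and then $P_0$.

By (13) with $y=0$, each such pair of projections lowers $\|x\|^2$ by at least $(\eta_s^2p_{i,s})^2/32$. So the stage ends after finitely many steps, at a point $(1,x_s)$ with $\|x_s\|\le1$. There $|\langle x_s,a_{i,s}\rangle|\le\eta_s$ for $i=1,2$, and hence
$$|\langle x_s,w_s\rangle|\le2\eta_s .$$
By (12) and (13), the distance from $x$ to $v_s'/\eta_s$ does not increase during the stage. Therefore
$$\langle x_s,v_s'\rangle\ge\langle x_{s-1},v_s'\rangle-\eta_s/2 .$$
Since $\|v_s'-v_s\|=\eta_s$, these two estimates give
$$\langle x_s,v_{s+1}\rangle\ge\langle x_{s-1},v_s\rangle-(1-\cos\theta_s)-5\eta_s .$$
Thus $\langle x_s,v_{s+1}\rangle\ge1-\frac16-\frac5{16}>\frac12$ for all $s$. As $v_s\to0$ weakly, $(x_s)$ does not converge in norm.

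In particular, infinitely many projections are made. If one of $U_1,U_2$ were used only finitely often, the order would eventually be cyclic on the two remaining sets, and Theorem 2 would give norm convergence. ♦

We do not know the optimal dependence on $m$ of the constant in (7).
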